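# Closed-Loop Adaptation Experiments Speed Up Identification of Neural Coding Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The objective that an efficient neural code optimizes can be inferred from its adaptation to different stimulus distributions. Here we determine how accurately any experiment can do this with $n$ noisy trials and $K\ge2$ distributions. We study one-dimensional Fisher-efficient codes that adapt exactly, under a smooth, convex, increasing and binding activity constraint. The objective is strictly concave, and its derivative has smoothness $\beta\ge2$. Up to a logarithmic factor, the minimax error is
$$(nK)^{-\frac{\beta}{2\beta+3}}+n^{-\frac{\beta}{2\beta+2}}$$
when the distributions are chosen in advance, and
$$(nK^2)^{-\frac{\beta}{2\beta+3}}+n^{-\frac{\beta}{2\beta+1}}$$
when they may depend on earlier responses. Closing the loop therefore divides the number of trials needed for error $\varepsilon$ by $\min(K,\varepsilon^{-1/\beta})$, up to a logarithm. Uncertainty about one scalar, the activity budget, is enough to force this gap. The closed-loop rate is attained in two rounds, with distributions pieced together from adaptation fixed points.

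## 1 Introduction

Sensory neurons change their tuning when the distribution of their inputs changes [1]. Efficient coding models describe this as re-optimization: the code maximizes an objective, often a function of Fisher information, subject to a constraint on activity [2–4]. Rast and Drugowitsch [5] showed that this description can be inverted. They proposed a closed-loop experiment that searches for a fixed point of adaptation, reads off the constraint there, and then fits the objective to responses under a uniform stimulus distribution. Their identification argument treats each adapted code as exactly measurable. It leaves open how many trials and distributions are needed, and whether closing the loop is necessary.

Related work has treated statistical inference about optimality [6] and the design of stimulus distributions that separate two coding hypotheses [7]. The closest mathematical results are those of Schötz [8] and Schötz and Siebel [9], who estimate a vector field from noisy trajectories. The exponent $\beta/(2\beta+3)$ appears there, as does a trade-off between the number and length of trajectories. In our setting, the experimenter instead steers a boundary value problem whose multiplier is unobserved. It is not clear beforehand that feedback should improve rates. Adaptive design is useful in parametric system identification [10], but it does not improve the minimax rate of Hölder regression [11].

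In this work we prove lower bounds for all open-loop and all closed-loop experiments, over a class of codes with regular objectives and smooth, convex, increasing, binding constraints. For every $K\ge2$, we construct experiments that match these bounds up to a logarithm. The constraint turns out to be the easier target: one distribution determines it at a nearly parametric rate. Fixed points matter for the objective, where they allow a rate that no open-loop experiment can reach.

## 2 Results

A stimulus $s$ is drawn from a density $p$, which we call an *environment*. It is encoded by an increasing function $\theta(s)$ and evokes a response $r\sim p(r\mid\theta(s))$. We use the flat-Fisher parameter of [5], scaled to span $[0,1]$, so that the root Fisher information is a fixed multiple of $x=d\theta/ds$. In each environment the code solves
$$\max_\theta\ \mathbb E_p[f(x)]\quad\text{subject to}\quad \mathbb E_p[C(\theta)]\le M. \tag{1}$$
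The objective $f$, constraint $C$ and budget $M$ are unknown, and are the same in all environments.

### 2.1 Approach

An environment may be any density with finite entropy that is positive on an interval of the experimenter's choice. We index stimuli by their quantile $u\in[0,1]$ and write $L(u)$ for the log density at that quantile. Every bounded measurable $L$ defines an environment, on an interval of length $\int_0^1e^{-L}du$.

We describe the objective by the function $H$ defined by
$$H(v)=xf'(x)\quad\text{where}\quad f'(x)=e^{-v}.$$
Thus $x=e^vH(v)$, and the infomax objective $f=\log$ has $H\equiv1$. Writing $\theta'$ and $m'$ for derivatives in $u$, the solution of (1) satisfies
$$\theta'=\frac{H(v)}{m},\qquad m'=-\lambda C'(\theta),\qquad v=L-\log m, \tag{2}$$
where $\lambda$ is the multiplier of the constraint and $m=pf'(x)$. We call $v(u)$ the *operating point*. It determines which part of the objective is expressed at quantile $u$.

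Fix an integer $\beta\ge2$ and constants $a\ge10$, $0<b\le1/4$ and $a_1,a_2,\ldots\ge1$. The model class $\mathcal M$ is defined by three assumptions.

- **(A1)** $H\in C^\beta(\mathbb R)$, $H\ge1/a$, $H+H'\ge1/a$, and $|H^{(j)}|\le a$ for $0\le j\le\beta$.
- **(A2)** $C$ is convex, $C(0)=0$, $C(1)=1$, $C'\ge1/a$, and $|C^{(j)}|\le a_j$ for all $j\ge1$.
- **(A3)** $M\ge b$, and $\lambda\ge b$ in every environment.

Any $C^{\beta+1}$ objective with $f'>0>f''$ on a compact range of slopes extends to one satisfying (A1), if $a$ is large enough. Assumption (A3) says that the budget always binds.

The noise model is known. We assume that the Kullback–Leibler divergence between responses at $\theta_1$ and $\theta_2$ is $O((\theta_1-\theta_2)^2)$. We also assume that some statistic $T(r)$ has uniformly subexponential tails and a $C^2$ mean $\bar T(\theta)$ with $\bar T'>0$. Gaussian noise qualifies, as does a Poisson neuron with positive baseline rate.

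An experiment has $n$ trials and uses at most $K$ distinct environments. In each trial an environment is chosen, the code adapts to it exactly, and one pair $(s,r)$ is drawn. In an **open-loop** experiment, the sequence of environments is fixed, possibly at random, before the first trial. In a **closed-loop** experiment, each choice may depend on all earlier data.

Positive affine changes of $f$ leave the code unchanged, so we measure error by
$$d(\tilde f,f)=\max_{x\in[1/a,a]}\log\frac{\tilde f'(x)}{f'(x)}-\min_{x\in[1/a,a]}\log\frac{\tilde f'(x)}{f'(x)}.$$
Let $R_\kappa(n,K)$ be the infimum over experiments and estimators of $\sup_{\mathcal M}\mathbb E\,d(\tilde f,f)$, with $\kappa=1$ for open loop and $\kappa=2$ for closed loop. The notation $\lesssim$, $\asymp$ and $O(\cdot)$ hides constants that do not depend on $n$, $K$ or the model in $\mathcal M$.

### 2.2 Trials and environments trade off differently in open and closed loop

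Define
$$N_\kappa(n,K)=\min\Big\{(nK^\kappa)^{\frac1{2\beta+3}},\ n^{\frac1{2\beta+3-\kappa}}\Big\}.$$
This is the solution of
$$N^{2\beta+3}=n\min(K,N)^\kappa. \tag{3}$$

**Theorem 1 (lower bounds).** *Under the assumptions of Section 2.1, for all sufficiently large $n$, all $K\ge1$ and $\kappa\in\{1,2\}$,*
$$R_\kappa(n,K)\gtrsim N_\kappa(n,K)^{-\beta}.$$
*The closed-loop bound holds even if $C$ and $M$ are known. The open-loop bound holds even if $C$ is known and $M$ is revealed once the data have been collected.*

**Theorem 2 (matching experiments).** *Under the same assumptions, for all sufficiently large $n$, all $K\ge2$ and $\kappa\in\{1,2\}$,*
$$R_\kappa(n,K)\lesssim N_\kappa(n/\log n,K)^{-\beta}.$$
*The closed-loop experiment has two rounds. For any fixed $\varepsilon>0$, the first environment can be chosen so that it alone determines $M$, and $C$ uniformly, with expected error $O(n^{-1/2+\varepsilon})$.*

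By (3), the number of trials needed for error $\varepsilon$ is, up to a logarithmic factor,
$$\frac{\varepsilon^{-2-3/\beta}}{\min(K,\varepsilon^{-1/\beta})^{\kappa}}.$$
The extreme regimes have the following errors, again up to logarithms.

| Environments | Open loop | Closed loop |
|---|---|---|
| Any fixed number $K\ge2$ | $n^{-\beta/(2\beta+3)}$ | $n^{-\beta/(2\beta+3)}$ |
| Unlimited | $n^{-\beta/(2\beta+2)}$ | $n^{-\beta/(2\beta+1)}$ |

The paradigm of [5] fits the objective in a single environment. Even if its fixed-point stage is replaced by exact knowledge of $C$ and $M$, Theorem 1 limits that fit to the rate $n^{-\beta/(2\beta+3)}$. Pooling the data from polylogarithmically many iterations cannot improve this exponent. The best possible exponent is $\beta/(2\beta+1)$, and reaching it takes about $n^{1/(2\beta+1)}$ environments.

The next two subsections give the intuition. Full proofs are in the supplementary material.

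### 2.3 An unknown budget detunes open-loop experiments

Perturb the infomax objective by bumps of width $h$, height $\alpha\asymp h^\beta$ and random sign. By (2), the code changes by roughly the integral of this perturbation along $v(u)$. If the operating point stays inside one bump over a quantile interval of length $\ell$, the signal grows to $\alpha\ell$.

Holding $v=L-\log m$ still requires knowing $m$, and $m$ depends on the budget. When the budget is uncertain, the contributions decorrelate over quantile distances of order $h$, whatever $L$ was chosen. The typical signal is then at most of order $\alpha\sqrt{h\ell}$.

To resolve $1/h$ bumps with $K\le 1/h$ environments, one can afford a length $\ell\asymp Kh$ per bump. The ratio of the two squared signals is then $\ell/h\asymp K$.

### 2.4 Turning points and fixed points attain the bounds

Both optimal experiments contain a *pilot* environment that determines the constraint. The other environments are *probes*, each containing cells of length $\ell$.

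In open loop, $L$ is a parabola on each cell. The operating point then has a turning point in the cell, whatever the budget. The responses give an Abel transform of $H$, and inverting it costs half a derivative.

In closed loop, a first-round estimate is used to hold $v$ nearly constant on each cell. If $v=z$ on a cell, the Fisher information is constant there, and (2) gives
$$p\propto\exp\big(-\lambda C(\theta)/H(z)\big).$$
This is the adaptation fixed point of [5], restricted to the cell. Each cell then measures one value of $H$ directly.

## 3 Discussion

The fixed point was introduced in [5] because it isolates the constraint. Our results give it a second role. Near a fixed point, many stimuli express the same part of the objective, so their effects on the code add coherently. For large $K$, experiments planned in advance cannot reproduce this gain, even when only the budget is unknown.

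The lower bounds extend to every larger model class, and to any restriction on the available environments. The upper bounds rely more heavily on the model. They use finely modulated densities, which a real circuit need not track, and we have not shown that the estimator is efficient to compute. Matching rates for nonconvex or slack constraints remain open, as does the logarithmic factor.

---

# Supplementary material

## S1 General approach

When two models are compared, $\delta$ denotes a difference, as in $\delta\theta=\tilde\theta-\theta$.

### S1.1 Existence and stability of the optimal code

We need a slightly more general system than (2):
$$\begin{gathered}\theta'=F(u,m),\qquad m'=-\lambda C'(\theta),\qquad \theta(0)=0,\quad\theta(1)=1,\quad m>0,\\ \lambda\ge0,\qquad\sigma:=\int_0^1C(\theta)\,du-M\le0,\qquad\lambda\sigma=0.\end{gathered} \tag{4}$$
Here $F$ is measurable in $u$ and $C^1$ in $m$, with $mF\asymp1$ and $-m^2\partial_mF\asymp1$. We assume (A2) and $M\ge b$. By (A1), the choice $F=H(L-\log m)/m$ qualifies, with constants independent of $L$.

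**Lemma 1.** *System (4) has a unique solution, and it satisfies $\lambda\lesssim1$ and $m\asymp1$. For two such systems, put*
$$E(t)=\int_0^t(\tilde F-F)(u,m(u))\,du,\qquad \varepsilon=\|E\|_2+|E(1)|+\|\delta C'\|_\infty+|\delta M|.$$
*Then $\delta\theta'=E'-w\,\delta m$ for a function $w\asymp1$, and*
$$\|\delta\theta-E\|_\infty+\|\delta m\|_\infty+|\delta\lambda|\lesssim\varepsilon.$$

*Proof. Bounds.* A solution of the first line of (4) with $\lambda\ge0$ has $m\asymp m(1)+\lambda(1-u)$. Hence
$$\int C(\theta)\lesssim\int(1-u)\theta'\lesssim1/\lambda. \tag{5}$$
Together with $\lambda\sigma=0$, this gives $\lambda\lesssim1$. The relation $1=\int\theta'\asymp\int du/(m(1)+\lambda(1-u))$ then forces $m(1)\asymp1$.

*Existence.* Extend $C'$ by constants outside $[0,1]$. Fix $\lambda\ge0$ and integrate backward from $\theta(1)=1$ and a value $m(1)>0$. Since $F$ decreases in $m$ and $C'$ is nondecreasing, the backward system is cooperative. So $\theta(0)$ increases strictly with $m(1)$. It tends to $-\infty$ as $m(1)\to0$ and to $1$ as $m(1)\to\infty$. Exactly one value gives $\theta(0)=0$, and it depends continuously on $\lambda$. Either $\lambda=0$ gives $\sigma\le0$, or (5) and continuity provide a $\lambda$ with $\sigma=0$.

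*Stability.* The formula for $\delta\theta'$ is the mean value theorem. Let $S=\int_0^1C'(\theta+t\,\delta\theta)\,dt\asymp1$. By convexity, $\tilde\lambda(C'(\tilde\theta)-S)+\lambda(S-C'(\theta))=g\,\delta\theta$ with $0\le g\lesssim1$. Therefore
$$\delta m'=-S\,\delta\lambda-g\,\delta\theta+O(\varepsilon),\qquad \int S\,\delta\theta=\delta\sigma+O(\varepsilon). \tag{6}$$
Also $\delta\lambda\,\delta\sigma=-\tilde\lambda\sigma-\lambda\tilde\sigma\ge0$.

Put $\zeta=\delta\theta-E$ and $Y=\|\delta m\|_2$. Since $\zeta(0)=0$ and $\zeta'=-w\,\delta m$, we have $\|\zeta\|_\infty\lesssim Y$. Integrating the first equation of (6) against $u(1-u)$ gives $|\delta\lambda|\lesssim Y+\varepsilon$. The same equation then gives $\|\delta m\|_\infty\lesssim Y+\varepsilon$. Finally, integration by parts yields
$$\int w\,\delta m^2=E(1)\delta m(1)-\delta\lambda\int S\zeta-\int g\zeta(\zeta+E)+O(\varepsilon Y).$$
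The second term on the right is at most $O(\varepsilon|\delta\lambda|)$, and the third is at most $\int gE^2/4$. Thus $Y^2\lesssim\varepsilon(Y+\varepsilon)$, so $Y\lesssim\varepsilon$. Taking $\varepsilon=0$ gives uniqueness. ∎

For $F=H(L-\log m)/m$, this solution is the optimal code. Indeed, $m=e^Lf'(e^L\theta')$, so every feasible absolutely continuous code $\vartheta$ satisfies
$$\int\big[f(e^L\vartheta')-f(e^L\theta')\big]\le\int m(\vartheta'-\theta')=\lambda\int C'(\theta)(\vartheta-\theta)\le\lambda\int\big[C(\vartheta)-C(\theta)\big]\le0.$$
The first inequality is strict unless $\vartheta=\theta$.

Write $y=\log m$. Since $m''=-\lambda C''(\theta)\theta'$, we can fix $B\ge10$ such that, for all models in $\mathcal M$ and all environments,
$$|y|+2\log a\le B,\qquad|y'|\le B,\qquad|y''|\le B. \tag{7}$$

### S1.2 Interpolation

**Lemma 2.** *Let $g^{(q)}$ be $\gamma$-Hölder with constant $\Lambda$ on an interval of length at least $(2q+2)t$. Suppose that every subinterval of length $t$ contains a point where $|g|\le\alpha$. Then $|g^{(j)}|\lesssim t^{-j}(\alpha+\Lambda t^{q+\gamma})$ for $j\le q$, with a constant depending on $q$.*

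*Proof.* On a subinterval of length $(2q+2)t$, subtract the Taylor polynomial of degree $q$. The remainder has $j$th derivative $O(\Lambda t^{q+\gamma-j})$. The polynomial is $O(\alpha+\Lambda t^{q+\gamma})$ at $q+1$ points separated by at least $t$. Lagrange interpolation bounds it and its derivatives. ∎

## S2 Deriving the lower bounds

We use Fano's method with a standard bump construction [12], and bound the information with a mixture reference law, following [13]. Put $N=N_\kappa(n,K)$, $h=1/N$ and $\alpha=c_1h^\beta$, where $c_1>0$ is a small constant.

### S2.1 A random family of nearly infomax codes

Take $C(\theta)=\theta$. For $\tau\in[2,3]$, define
$$\lambda_0=\log\frac{\tau}{\tau-1},\qquad m_0(u)=\lambda_0(\tau-u),\qquad\theta_0(u)=\frac1{\lambda_0}\log\frac{\tau}{\tau-u},\qquad M=\int_0^1\theta_0.$$
These solve (4) for $H\equiv1$ in every environment. Both $M$ and $\lambda_0$ exceed $0.4$.

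Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\max\psi=\max|\psi|=1$. Independently draw $\tau$ from a smooth density compactly supported in $(2,3)$, a uniform shift $U\in[0,1]$, and fair signs $(\xi_j)_{j\in\mathbb Z}$. Set
$$H(v)=1+\alpha\sum_j\xi_j\,\psi(v/h-j-U).$$
This satisfies (A1) for small $c_1$. Lemma 1 gives $\lambda=\lambda_0+O(\alpha)$ in every environment, so (A3) holds too.

At least $N-2$ of the bumps lie in $[0,1]$. Suppose that two sign sequences differ at one of these, whose peak is at $z$. The two values of $-\log f'$ agree at the slope corresponding to the bump's left endpoint. At the slope $e^z(1+\alpha)$ they differ by at least $\frac12\log\frac{1+\alpha}{1-\alpha}\ge\alpha$, because $v+\log H(v)$ has derivative at most 2. The two objectives are therefore at distance at least $\alpha$.

Given $\tau$ and $U$, an estimate with error below $\alpha/2$ thus recovers all these signs. If this happens with probability at least $1/2$, Fano's inequality gives
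$$\mathcal I:=I(\xi;\text{data}\mid\tau,U)\ge\tfrac12(N-2)\log2-\log2. \tag{8}$$
Here the data include any randomness used by the experimenter.

### S2.2 Increments of the code

Write $\delta\theta=\theta-\theta_0$. For an integer $J\ge1$, put $\varepsilon_J^2=\alpha^2h^{2-\kappa}J^{-\kappa}$.

**Lemma 3.** *Let $|t-t'|\le1/J$. For $\kappa=2$, we have $|\delta\theta(t)-\delta\theta(t')|\lesssim\varepsilon_J$ for every model in the family and every environment. For $\kappa=1$ and every fixed environment, $\mathbb E|\delta\theta(t)-\delta\theta(t')|^2\lesssim\varepsilon_J^2$.*

*Proof.* In Lemma 1, $E'=(H(v_0)-1)/m_0$ with $v_0=L-\log m_0$, and
$$|\delta\theta(t)-\delta\theta(t')|\lesssim|E(t)-E(t')|+|t-t'|\big(\|E\|_2+|E(1)|\big). \tag{9}$$
The case $\kappa=2$ follows from $|E'|\lesssim\alpha$.

For $\kappa=1$ we average over the budget. The mechanism is that of velocity averaging in kinetic theory [14]. First,
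$$\mathbb E_{\xi,U}\big[(H(v_1)-1)(H(v_2)-1)\big]=\alpha^2\Psi\Big(\frac{v_1-v_2}{h}\Big),\qquad\Psi(t)=\int\psi(t+z)\psi(z)\,dz.$$
Since $\int\Psi=0$, the function $\Psi$ has a bounded primitive supported in $[-1,1]$. Next,
$$v_0(u_1)-v_0(u_2)=L(u_1)-L(u_2)+(u_1-u_2)Z(\tau),\qquad Z(\tau)=\int_0^1\frac{dt}{\tau-u_2-t(u_1-u_2)}.$$
Uniformly in $u_1$ and $u_2$, we have $-Z'\asymp1$ and $|Z''|\lesssim1$. Changing variables from $\tau$ to $Z$ gives
$$\mathbb E\big[E'(u_1)E'(u_2)\big]=\alpha^2\int\Psi\Big(\frac{L(u_1)-L(u_2)+(u_1-u_2)Z}{h}\Big)\varrho(Z)\,dZ,$$
where $\varrho$ has uniformly bounded support and $C^1$ norm. The integral is $O(1)$. Integration by parts also bounds it by $O(h^2/|u_1-u_2|^2)$: one factor of $h/|u_1-u_2|$ comes from taking the primitive, and the other from the length of its support.

Integrating over $u_1$ and $u_2$ between $t$ and $t'$ gives
$$\mathbb E|E(t)-E(t')|^2\lesssim\alpha^2h|t-t'|$$
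for all $t,t'\in[0,1]$. Substitution in (9) finishes the proof. ∎

### S2.3 The information in $K$ environments

In each environment, approximate $\delta\theta$ by the step function
$$S^*(u)=\varepsilon_J\big\lfloor\delta\theta(\lfloor Ju\rfloor/J)/\varepsilon_J\big\rfloor,\qquad 0\le u<1.$$
Consider all step functions on this grid that start at zero and have jumps $\varepsilon_Jd_i$, with $d_i\in\mathbb Z$. Give them the probabilities $\Pi(S)=\prod_i(2^{-|d_i|}/3)$. By Lemma 3, each environment used has $\mathbb E[-\log\Pi(S^*)]\lesssim J$, and each trial has $\mathbb E|\delta\theta(u)-S^*(u)|^2\lesssim\varepsilon_J^2$. In open loop, this uses that the environments and the sampled quantiles are independent of the model.

For fixed $\tau$ and $U$, define a reference law $Q$ for the data. Draw $S_1,\ldots,S_K$ independently from $\Pi$, and run the experiment with the code $\theta_0+S_k$, clipped to $[0,1]$, in the $k$th distinct environment. This law does not depend on $\xi$.

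For each data record, bound the density of $Q$ from below by the term in which every environment used is assigned its own $S^*$. The experimenter's choice probabilities cancel in the likelihood ratio. The noise assumption, applied trial by trial, gives
$$\mathcal I\le\mathbb E\,\mathrm{KL}(P_\xi\|Q)\lesssim KJ+n\varepsilon_J^2. \tag{10}$$
Using the code $\theta_0$ itself as the reference gives instead
$$\mathcal I\lesssim n\varepsilon_1^2. \tag{11}$$

Fix a small $c_0\in(0,1)$. If $K\le c_0N$, use (10) with $J=\lfloor c_0N/K\rfloor$. Otherwise set $J=1$ and use (11). In both cases $N/J\le2\min(K,N)/c_0$. By (3),
$$n\varepsilon_J^2=c_1^2\,n\,(N/J)^\kappa N^{-2\beta-2}\le4c_1^2c_0^{-2}N.$$
Thus $\mathcal I\lesssim(c_0+c_1^2c_0^{-2})N$. Choosing first $c_0$ and then $c_1$ small contradicts (8) for large $n$. The expected error is therefore at least $\alpha/4$.

Throughout, $C$ was fixed and the estimator was given $\tau$. For $\kappa=2$, Lemma 3 is deterministic, so $\tau$ may also be given before the experiment. This proves Theorem 1. ∎

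## S3 Constructing the optimal experiments

Put $\bar n=n/\log n$.

### S3.1 Dithering and the estimator

We use a rapidly oscillating input, as in relaxed control theory [15]. Fix a continuous 1-periodic function $\omega$ whose values over one period have a smooth, compactly supported density. To *dither* $L$ on an interval is to add $\omega(nu)$ to it there. Define
$$\bar H(v)=\int_0^1H(v+\omega(t))\,dt.$$
This function satisfies (A1), and its derivatives of every order are bounded uniformly over $\mathcal M$.

We dither only where $L$ has a bounded Lipschitz constant. Compare the dithered system with the *averaged* system, which uses the undithered $L$ and puts $\bar H$ in place of $H$ on that interval. Averaging period by period gives $E=O(1/n)$ in Lemma 1, so the two solutions differ by $O(1/n)$. Jumps of $L$ can likewise be interpolated over a set of total length $1/n$, at the same cost, so the densities presented may be taken continuous.

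For an environment with $n'$ trials, and each interval $I\subset[0,1]$ with endpoints in $n^{-1}\mathbb Z$, form
$$\frac1{n'}\sum_iT(r_i)\mathbf 1\{u_i\in I\}.$$
Its mean is $\int_I\bar T(\theta)$. By Bernstein's inequality and a union bound, with probability $1-O(1/n)$ all these statistics are within
$$c\Big(\sqrt{|I|\log n/n'}+\log n/n'\Big)$$
of their means, for a suitable constant $c$. For second-round environments, we apply this conditionally on the first round. We work on this event from now on. Since $d\le4\log a$ on $\mathcal M$, its complement contributes $O(1/n)$ to the risk.

The estimate $(\tilde f,\tilde C,\tilde M)$ is any model in $\mathcal M$ that matches all the statistics within twice this tolerance. For a measurable choice, take the first such model in a countable dense subset of $\mathcal M$, and a fixed model if there is none. For every interval $I$, it follows that
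$$\Big|\int_I\delta\theta\Big|\lesssim\sqrt{|I|\log n/n'}+\log n/n'. \tag{12}$$
Indeed, this bound holds for $\bar T(\tilde\theta)-\bar T(\theta)$. The function $\delta\theta$ is that difference times a bounded Lipschitz function, so integration by parts gives (12).

The bound absorbs errors of size $O(1/n)$. We therefore let $\theta,m,\lambda$ denote the solutions of the averaged systems, and $L$ the undithered design.

### S3.2 The pilot determines the constraint

Fix $0<\nu<1/(16\beta+24)$ and put $\eta_0=n^{-1/2+4\nu}$. Divide $[0,1]$ into $\lceil n^\nu\rceil$ equal pieces. Let $L$ be continuous, with $L(0)=-2B$ and slopes alternating between $4B$ and $5B$. Dither it everywhere and use $\lfloor n/3\rfloor$ trials.

**Lemma 4.** *After multiplying $\tilde f$ by a constant $e^c$ with $|c|\le2\log a$,*
$$\|\delta C'\|_\infty+|\delta M|+\sup_{|v|\le B}|\delta\bar H(v)|\lesssim\eta_0.$$

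*Proof.* On each piece, the averaged system shows that both codes have bounded derivatives of every order. By (12), every subinterval of length comparable to $n^{-\nu}$ contains a point where $|\delta\theta|\lesssim n^\nu\bar n^{-1/2}$. Lemma 2, with $q$ large, bounds $\delta\theta$, $\delta\theta'$ and $\delta\theta''$ by $O(\eta_0)$ on each piece, including their one-sided limits at its ends. Hence $x=e^L\theta'$ satisfies $|\delta x|+|\delta x'|\lesssim\eta_0$.

Let $\phi$ be the inverse of $v\mapsto e^v\bar H(v)$, so that $\phi(x)=v=L-y$. By (7), we have $v'\asymp1$, and $v$ covers $[-B,B]$. Since $y'$ is continuous, the jumps at a kink of $L$ satisfy
$$\phi'(x)\,[x']=[L']=\pm B.$$
The same holds for the estimate. So $|\delta\phi'(x)|\lesssim\eta_0$ at the kink values of $x$, which are $O(n^{-\nu})$-dense in its range. Lemma 2, again with $q$ large, extends this bound to the whole range. There, $\delta\phi=c+O(\eta_0)$ for a constant $c$. We may take $|c|\le2\log a$, because $|\phi(x)-\log x|\le\log a$.

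Multiplying $\tilde f$ by $e^c$ changes none of its codes. It multiplies $\tilde m$ and $\tilde\lambda$ by $e^c$, replaces $\tilde H(v)$ by $e^c\tilde H(v+c)$, and subtracts $c$ from $\tilde\phi$. The bounds in (A1) and (A3) change only by fixed factors. Now $\delta\phi=O(\eta_0)$, which gives the bound on $\delta\bar H$.

From $y=L-\phi(x)$ we get $|\delta y|+|\delta y'|\lesssim\eta_0$, and so $|\delta m'|\lesssim\eta_0$. Since $\theta$ covers $[0,1]$ and $|\delta\theta|\lesssim\eta_0$, it follows that $\|\tilde\lambda\tilde C'-\lambda C'\|_\infty\lesssim\eta_0$. Integrating over $[0,1]$ bounds $\delta\lambda$. Assumption (A3) then bounds $\delta C'$, and $M=\int C(\theta)$ bounds $\delta M$. ∎

Since $\nu$ can be arbitrarily small, this proves the last assertion of Theorem 2. In the analysis below, estimates are rescaled as in Lemma 4.

### S3.3 Probes measure local averages of the objective

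Put $N=N_\kappa(\bar n,K)$ and $h=1/N$. We use $k\asymp\min(K,N)$ probes, where $1\le k\le N$, with $\lfloor n/(3k)\rfloor$ trials each. Let $\mu\in(0,1/2]$ be a constant, to be fixed in Section S3.4.

In every probe, $L=0$ on $[0,1-\mu]$, and this part is dithered. The interval $[1-\mu,1]$ is not dithered. It is divided into $J=\lceil N/k\rceil$ cells of length $\ell=\mu/J\asymp kh$. Put $\eta=\sqrt{N/\bar n}$. Then $\eta_0\le\eta$, and (3) gives
$$\eta\asymp\begin{cases}h^\beta\sqrt{h\ell},&\kappa=1,\\ h^\beta\ell,&\kappa=2.\end{cases} \tag{13}$$

**Lemma 5.** *Let $v$ be the true operating point in a probe. If $g\in C^2$ is supported in one cell and $|g^{(j)}|\lesssim\ell^{-j}$ for $j\le2$, then*
$$\Big|\int g(u)\,\delta H(v(u))\,du\Big|\lesssim\eta.$$
*The function $g$ may depend on the true model.*

*Proof.* By (12), $|\int_I\delta\theta|\lesssim\ell\eta$ when $|I|\le\ell$. Summing gives $|\int_I\delta\theta|\lesssim\eta$ for all $I$. By Lemma 4,
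$$\delta m'=-\delta\lambda\,C'(\theta)-\tilde\lambda\big[C'(\tilde\theta)-C'(\theta)\big]+O(\eta_0).$$
The bracket is $\delta\theta$ times a bounded Lipschitz function, so its integral over any interval is $O(\eta)$. Thus
$$\delta m(u)=\delta m(0)-\delta\lambda\,\Gamma(u)+O(\eta),\qquad\Gamma(u)=\int_0^uC'(\theta).$$

On $[0,1/2]$, Lemmas 1 and 4 give $\delta\theta'=-w\,\delta m+O(\eta_0)$. Integrate this against two fixed smooth nonnegative bumps, supported in $[0,1/8]$ and $[3/8,1/2]$. The left sides are $O(\eta)$, by two integrations by parts. Hence
$$\delta m(0)-\delta\lambda\,\Gamma_i=O(\eta),\qquad i=1,2,$$
where $\Gamma_1$ and $\Gamma_2$ are weighted means of $\Gamma$ on the two supports. Since $\Gamma_2-\Gamma_1\ge1/(4a)$, both $\delta\lambda$ and $\delta m(0)$ are $O(\eta)$. Therefore $\|\delta m\|_\infty\lesssim\eta$.

On a cell we now have $\delta H(v)=m\,\delta\theta'+O(\eta)$. The primitive of $\delta\theta$ from the left end of the cell is $O(\ell\eta)$. Two integrations by parts give
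$$\Big|\int gm\,\delta\theta'\Big|\lesssim\|(gm)''\|_1\,\ell\eta\lesssim\eta.\qquad∎$$

It remains to choose $L$ on the cells so that, for a prescribed constant $W$,
$$\sup_{|v|\le W}|\delta H(v)|\lesssim h^\beta. \tag{14}$$
This suffices when $W=2\log a$. Indeed, if $x\in[1/a,a]$, then $v=-\log f'(x)$ lies in $[-W,W]$, so $e^v\tilde H(v)=x+O(h^\beta)$. The inverse of $v\mapsto e^v\tilde H(v)$ is $-\log\tilde f'$, which is uniformly Lipschitz on compact subsets of $(0,\infty)$. Hence $d(\tilde f,f)\lesssim h^\beta$.

### S3.4 Open loop: turning points

Take $k=\min(K-1,\lfloor N\rfloor)$ and $A=W+B+2$. Let $u_j$ be the center of cell $j$, for $0\le j<J$. In probe $i$, for $0\le i<k$, set
$$L_i(u)=-A+\frac{2A}{J}\Big(j+\frac{4i}{k}\Big)+\frac{4B}{\ell}(u-u_j)^2\qquad\text{on cell }j.$$
By (7), $7B/\ell\le v''\le9B/\ell$ on each cell, and $v$ attains its minimum $z_{ij}$ within $\ell/8$ of the center. For the analysis, define $L_k$ and $z_{kj}$ by the same formulas.

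**The minima are dense.** Passing from $i$ to $i+1$ raises $L$ by $8A/(kJ)$ on a set of length $\mu$. By Lemma 1, this changes $y$ uniformly by at most $c'\mu\cdot8A/(kJ)$, where $c'$ depends only on $\mathcal M$. Fix $\mu$ so that $c'\mu\le1/2$. Then
$$\frac{4A}{kJ}\le z_{i+1,j}-z_{ij}\le\frac{12A}{kJ}.$$
Moreover,
$$z_{0,j+1}-z_{0j}\le 2A/J+B\ell\le z_{kj}-z_{0j},$$
while $z_{00}\le-A+B$ and $z_{k,J-1}\ge A-B$. The intervals $[z_{0j},z_{kj}]$ therefore cover $[-W-2,W+2]$. The minima with $i<k$ are $O(h)$-dense in this interval.

**Each cell gives an Abel integral.** Let $z=v(u_*)$ be one of these minima. For $|t|\le3/8$, put
$$V(t)=\frac{v(u_*+\ell t)-z}{\ell},\qquad X(t)=\operatorname{sgn}(t)\sqrt{V(t)}.$$
On the cell, $v'=O(1)$ and $v''=O(1/\ell)$. Since $\beta\ge2$, differentiating (2) gives $y'''=O(1)$ and $y''''=O(1/\ell)$. So $V$ is bounded in $C^4$, with $V''\ge70$, and the range of $X$ contains $[-1,1]$.

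The functions $V'/t$ and $2V/t^2$ are averages of $V''$ over $[0,t]$, with fixed weights after rescaling. They are therefore $\asymp1$ and bounded in $C^2$. The same holds for $X'=(V'/t)/(2\sqrt{V/t^2})$.

For any fixed smooth $\rho$ supported in $[-1,1]$, apply Lemma 5 with $g(u_*+\ell t)=\rho(X(t))X'(t)$. By (13), with $\varepsilon=h/\ell$,
$$\Big|\int\rho(X)\,\delta H(z+\ell X^2)\,dX\Big|\lesssim\eta/\ell\asymp h^\beta\varepsilon^{1/2}. \tag{15}$$

**Inversion.** We localize Abel's identity, which says that two half-integrations make one integration [16]. Put $D(z)=\delta H(\ell z)$, so that $|D^{(\beta)}|\lesssim\ell^\beta$. For a kernel $\Phi$ on $(0,\infty)$, write
$$(\Phi\star D)(z)=\int_0^\infty\Phi(t)D(z+t)\,dt.$$
Take $\Phi(t)=t^{-1/2}\chi(t)$, where $\chi$ is smooth, equals 1 near zero, and vanishes for $t\ge1/4$. Its self-convolution is
$$\Phi_2(t)=\int_0^1\frac{\chi(tq)\,\chi(t(1-q))}{\sqrt{q(1-q)}}\,dq.$$
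This is smooth on $[0,\infty)$, equals $\pi$ near zero, and vanishes for $t\ge1/2$. Hence $Y=\Phi\star(\Phi\star D)=\Phi_2\star D$ satisfies
$$Y'=-\pi D-\Phi_2'\star D. \tag{16}$$

Use (15) with $\rho(X)=\chi(X^2)$ and with $\rho(X)=|X|\Phi_2'(X^2)$, both of which are smooth. This bounds $\Phi\star D$ and $\Phi_2'\star D$ by $O(h^\beta\varepsilon^{1/2})$ on an $O(\varepsilon)$-dense subset of $\{|z|\le(W+2)/\ell\}$.

Extend both kernels by zero. A translation by $t$ changes either of them by $O(|t|^{1/2})$ in $L^1$. So the $\beta$th derivatives of $\Phi\star D$ and $\Phi_2'\star D$ are $\frac12$-Hölder with constant $O(\ell^\beta)$. Since $\ell^\beta\varepsilon^{\beta+1/2}=h^\beta\varepsilon^{1/2}$, Lemma 2 gives
$$|\Phi\star D|+|\Phi_2'\star D|\lesssim h^\beta\varepsilon^{1/2}\qquad\text{for }|z|\le(W+2)/\ell. \tag{17}$$

Now let $|z|\le W/\ell$. The translation bound and (17) give $|Y(z+t)-Y(z)|\lesssim h^\beta\varepsilon$ for $|t|\lesssim\varepsilon$. By (16), $|Y^{(\beta+1)}|\lesssim\ell^\beta$. Lemma 2, applied to $Y-Y(z)$ near $z$, yields $|Y'(z)|\lesssim h^\beta$. Since $\varepsilon\lesssim1$, equations (16) and (17) give $|D(z)|\lesssim h^\beta$. This proves (14) in open loop.

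### S3.5 Closed loop: piecewise fixed points

For $K=2$, the open-loop bound already has the required order. Suppose that $K\ge3$, and put $k=\min(K-2,\lfloor N\rfloor)$.

**First round.** Run the pilot and one open-loop probe, with resolution $\bar n^{1/(2\beta+3)}$ and window $W+4\log a$. Call the resulting estimate $(\hat H,\hat C,\hat M)$. After the rescaling by $e^c$ in Lemma 4, Section S3.4 bounds the error of $\hat H$ on this window by a constant times
$$\bar n^{-\beta/(2\beta+3)}\le\bar n^{-1/(2\beta+1)}\le h. \tag{18}$$
The first inequality uses $\beta\ge2$. The errors in Lemma 4 are also $O(h)$.

**Second round.** Assign to the $kJ\asymp N$ cells equally spaced targets $z_{ij}$ spanning $[-W-2\log a,\ W+2\log a]$. For probe $i$, solve (4) for the unrescaled first-round estimate, with
$$F(u,m)=\begin{cases}\bar{\hat H}(-\log m)/m,&u<1-\mu,\\ \hat H(z_{ij})/m,&u\text{ in cell }j.\end{cases}$$
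Lemma 1 applies and provides a solution $\hat m$. Set
$$L_i(u)=z_{ij}+\log\hat m(u)\qquad\text{on cell }j.$$
This design depends only on first-round data. By uniqueness, the solution just computed is also the first-round estimate's solution in the environment $L_i$. After rescaling, its operating point is exactly $z_{ij}-c$ on cell $j$.

Apply Lemma 1 with the rescaled first-round estimate as the first system and the true model as the second. On the cells, $E'=O(h)$ by (18). Elsewhere, $E'=O(h)$ by (7) and Lemma 4. The errors in $C'$ and $M$ are $O(h)$ as well. Hence the true operating point satisfies
$$v=z_{ij}-c+O(h)\qquad\text{throughout cell }j.$$

Finally, form the estimate from all the data, and apply Lemma 5 with a nonnegative bump of integral $\asymp\ell$. Each cell contains a point where
$$|\delta H(v)|\lesssim\eta/\ell\asymp h^\beta.$$
These values of $v$ are $O(h)$-dense in $[-W,W]$. Lemma 2, with $q=\beta-1$ and $\gamma=1$, gives (14). The experiment uses at most $K$ environments and $n$ trials, which completes the proof of Theorem 2. ∎
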